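# Categorical Distributional Reinforcement Learning with Many Atoms: Learning Rates and Fractal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which property of an environment determines how fast the learning rate of categorical temporal-difference learning with a KL loss may grow with the number of atoms $m$. The current recommendation is $\sqrt m$ in every environment. We show that the largest stable learning rate is $m^{D+o(1)}$, where $D$ is the Frostman dimension of the return distributions, and that every $D\in(0,1]$ occurs. This threshold is also sharp for the sampled algorithm. Below it, the solution is retained for a stretched-exponential time. Above it, one update destroys the solution with constant probability. From uniform logits, $m^{1-D+o(1)}$ expected updates are necessary and sufficient when step sizes may vary but stay within the stable range. Preconditioning removes this dependence on $m$.

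## 1. Introduction

A categorical agent predicts returns by placing softmax probabilities on a grid of $m$ atoms (Bellemare et al., 2017). Refining the grid improves the approximation. It also spreads the probabilities more thinly, which changes the effect of a gradient step, so the grid and the learning rate must be chosen together.

Kastner et al. (2025) analysed the tabular algorithm, KL-CTD, and introduced a preconditioned variant, PKL-CTD. They recommend multiplying the learning rate by $\sqrt m$, on the basis of a Lipschitz estimate and an experiment with $m\le200$. This presumes that one exponent suits all environments.

We show that the exponent depends on the environment, and we identify it. Section 3 defines the relevant dimension and computes it for a broad class of problems. Section 4 proves that it is the stability exponent of the expected update, and Section 5 proves the same for sampled updates. Section 6 determines the resulting cost of learning from scratch and obtains a polynomial separation between KL-CTD and PKL-CTD. Proofs and related work are in the appendices.

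## 2. Background

### 2.1. Returns

A fixed policy induces an irreducible Markov chain on a finite set $\mathcal X$, with stationary law $d$. The reward and next state may be dependent. The discount is $\gamma\in(0,1)$, and rewards are normalised to lie in $[0,1-\gamma]$. Write
$$G_k=\sum_{t<k}\gamma^tR_t,\qquad G=\lim_k G_k\in[0,1].$$
From state $x$, the return $G$ has law $\eta(x)$ and mean $V^\pi(x)$. We assume that no $\eta(x)$ is a point mass.

The environment is fixed as $m\to\infty$. Positive constants $c,C$ depend only on the environment and may change between lines.

### 2.2. Categorical temporal-difference learning

The atoms are $z_i=(i-1)\Delta$ for $1\le i\le m$, where $\Delta=1/(m-1)$. Two-hot projection of $r+\gamma z_j$ defines the matrix
$$(B_r)_{ij}=\max\{0,\,1-|r+\gamma z_j-z_i|/\Delta\}.$$
Its columns sum to one, and its rows sum to at most $b=1+2/\gamma$.

Given an independent transition $(R^x,X^x)$ from each state, put $(\hat Tp)(x)=B_{R^x}p(X^x)$, and let $T=\mathbb E\hat T$. With $p_k(x)=\operatorname{softmax}\phi_k(x)$ and fresh samples at each step, the synchronous algorithms are
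$$\phi_{k+1}=\phi_k+\alpha(\hat T_kp_k-p_k),\tag{KL-CTD}$$
$$\phi_{k+1}=\phi_k+\alpha\,\mathbf C^\top\mathbf C(\hat T_kp_k-p_k).\tag{PKL-CTD}$$
Here $\mathbf C$ forms cumulative sums within each state. The *expected update* uses $T$ in place of $\hat T_k$. The value estimate is $V_k(x)=z^\top p_k(x)$.

The Cramér distance $\ell_2$ is the $L^2$ distance between distribution functions. On $[0,1]$ it bounds the difference of means, and on the grid $\ell_2^2(p,q)=\Delta\|\mathbf C(p-q)\|_2^2$. The operator $T$ is a $\sqrt\gamma$-contraction in both
$$\max_x\ell_2(p(x),q(x))\qquad\text{and}\qquad\Big(\sum_xd(x)\ell_2^2(p(x),q(x))\Big)^{1/2}$$
(Rowland et al., 2018; Kastner et al., 2025, proof of Proposition 5.3). Its fixed point $\tilde p$ has means $V^\pi$.

## 3. Motivation: the heaviest atom

The $\sqrt m$ rule rests on a bound of $\sqrt{m-1}/m$ for the softmax Jacobian $J(p)=\operatorname{diag}(p)-pp^\top$ (Kastner et al., 2025, Proposition A.1). That bound does not hold for all $p$. The operator norm is $1/m$ at the uniform vector and $1/2$ at $(1/2,1/2,0,\dots,0)$. The scale that matters at the solution is
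$$\lambda=\lambda_m=\max_{x,i}\tilde p_i(x).$$

Let $Q(r)=\max_x\sup_y\eta(x)([y,y+r])$ be the largest probability that a return falls in an interval of length $r$.

**Proposition 3.1.** *The limit*
$$D=\lim_{r\downarrow0}\frac{\log Q(r)}{\log r}$$
*exists and lies in $(0,1]$. Moreover, $cQ(1/m)\le\lambda\le CQ(1/m)$, so $\lambda=m^{-D+o(1)}$.*

The number $D$ is the *Frostman dimension*, or $L^\infty$ dimension, of the returns. It equals one when they have bounded densities.

When rewards take finitely many values, $D$ can often be computed. Let $w_k$ be the largest probability, over initial states, of any particular sequence of $k$ rewards. This quantity is submultiplicative, so the min-entropy rate $H_\infty=\lim_k k^{-1}\log(1/w_k)$ exists. Call the rewards *separated* if, for some $\kappa>0$ and all $k$, distinct length-$k$ sequences of reward values have discounted sums at least $\kappa^k$ apart.

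**Proposition 3.2.** *For finitely many reward values,*
$$D\le\min\Big\{1,\frac{H_\infty}{\log(1/\gamma)}\Big\},$$
*with equality if the rewards are separated. They are separated whenever $\gamma$ is rational with reduced denominator $q$ and the rewards lie among $q$ equally spaced values.*

The equality follows from a theorem of Shmerkin (2019). It says that $D$ is the min-entropy of the rewards per effective horizon, capped at one. It covers, for example, $\gamma=0.99$ with rewards in $\{-1,0,1\}$ before normalisation.

**Sparse rewards.** Take one state, a rational discount, and a fixed nonzero reward that arrives with probability $\theta\le1/2$. Then
$$D=\min\{1,\log(1-\theta)/\log\gamma\}.$$
Every value in $(0,1]$ occurs. With $\gamma=0.99$, we get $D\approx0.1$ at $\theta=0.001$ and $D=1$ at $\theta=0.01$.

**Dependence on the discount.** For $\theta=1/2$, we have $D=1$ at every rational $\gamma\ge1/2$. At $\gamma=(\sqrt5-1)/2$, the return law has a point of local dimension $0.9404\ldots$ (Hu, 1997), so $D<0.941$. The exponent is therefore discontinuous in $\gamma$.

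## 4. A spectral perspective on the learning rate

Let $S=\{(x,i):\tilde p_i(x)>0\}$. Since $\mathbb E\hat T\tilde p=\tilde p$, the operator $\hat T$ almost surely preserves vectors supported on $S$. In Sections 4 and 5 we work on $S$, with all other logits equal to $-\infty$.

The expected update has Jacobian $I-\alpha M$ at the fixed point, where
$$M=(I-T)J,\qquad J=\bigoplus_xJ(\tilde p(x)).$$
Updates conserve the sum of the logits on $S$ in each state. We call $\alpha$ *stable* if $I-\alpha M$ has spectral radius below one on the vectors that sum to zero in each state. Let $\alpha_m^*$ be the supremum of the stable learning rates.

**Theorem 4.1.** *Every $\alpha\in(0,1/\lambda)$ is stable, and*
$$\alpha_m^*=m^{D+o(1)}.$$

The difficult direction is instability. The matrix $M$ is generally not normal, so a large entry need not produce a large eigenvalue. We overcome this by showing that the eigenvalues of $M$ are distributed like the atom probabilities, up to a logarithmic error in a smoothed count.

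**Proposition 4.2.** *Let $t>0$ and $f(\mu)=t\mu/(1+t\mu)$. For every integer $k\ge1$,*
$$\Big|\operatorname{tr}f(M)^k-\sum_{a\in S}f(\tilde p_a)^k\Big|\le Ck2^k\log(2+t\lambda).$$

The underlying reason is that a composition of maps $z\mapsto r+\gamma z$ has just one fixed point. As a result, $\operatorname{tr}T^k$ is bounded uniformly in $m$ and $k\ge1$.

## 5. A sharp threshold for sampled updates

Theorem 4.1 permits learning rates that diverge polynomially in $m$. We next show that the nonlinear algorithm tolerates these rates with only one sampled transition per state.

**Theorem 5.1.** *Run sampled KL-CTD for $n$ steps. Put $v_k=\phi_k-\log\tilde p$, $L=\log(mn)$ and $\delta=\|v_0\|_\infty+\sqrt{\alpha\lambda}$. If $\delta\le cL^{-15}$, then with probability at least $1-1/(mn)$,*
$$\max_{k\le n}\|v_k\|_\infty\le CL^7\delta.$$

Suppose that $\alpha\le m^{D-\varepsilon}$ and $p_0=\tilde p$. Then, for large $m$ and with high probability, every atom stays within relative error $m^{-\varepsilon/4}$ for $\exp(m^{\varepsilon/40})$ updates. The value estimates are at least as accurate.

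At $\alpha\ge m^{D+\varepsilon}$, the solution can be lost immediately.

**Theorem 5.2.** *Let $m$ be large, $p_0=\tilde p$ and $\alpha\lambda\ge C\log m$. With probability at least $c$, one sampled update gives*
$$\max_x\|p_1(x)-\tilde p(x)\|_1\ge c.$$
*If the rewards take finitely many values, the same holds in Cramér distance.*

Over a finite horizon, the iterates depend continuously on $p_0$. The conclusions about values and distances therefore persist when the logits outside $S$ are finite and sufficiently negative.

**The role of bootstrapping.** Categorical Monte Carlo cannot use such learning rates. Its two-hot target puts mass at least $1/2$ on one atom. At the Monte Carlo fixed point, that atom has mass between $m^{-3}$ and $1/4$ with probability $1-o(1)$. One update then leaves mass at most $m^3e^{-\alpha/4}$ outside the two target atoms. Bootstrapping thus raises the usable learning rate from $O(\log m)$ to $m^{D+o(1)}$.

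## 6. Analysis of learning time

We now start from $\phi_0=0$ on all $m$ atoms, and write $u$ for the resulting uniform probabilities.

### 6.1. KL-CTD

**Theorem 6.1.**

*(i) For sampled or expected updates, with arbitrary step sizes $\alpha_k(x)\in[0,\alpha]$,*
$$\max_x\|p_n(x)-u\|_1\le C\alpha n/m.$$

*(ii) Let $0<\alpha\le c/(\lambda\log m)$. There are step sizes $\alpha_k(x)\in(0,\alpha]$, with $\max_x\alpha_k(x)=\alpha$ at every step, for which the expected updates satisfy, for all $n\ge1$,*
$$\max_x\ell_2(p_n(x),\tilde p(x))\le\frac{\log(1+\tau)}{(1-\sqrt\gamma)\,\tau},\qquad\tau=\frac{\alpha n}{m|\mathcal X|}.$$

For a single state, (ii) uses the constant learning rate $\alpha$. Its proof maintains a one-sided bound on the Bellman residual, which keeps every atom below $C\lambda\log m$ along the whole trajectory.

Combining this with Theorem 4.1 gives the cost of learning.

**Corollary 6.2.** *Fix $0<\varepsilon<\max_x|V^\pi(x)-1/2|$. Among step-size rules bounded by $\alpha_m^*$, the least number of expected updates that achieves $\|V_n-V^\pi\|_\infty\le\varepsilon$ is*
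$$m^{1-D+o(1)}.$$
*The lower bound also holds for sampled updates and for averages of the iterates.*

For large $m$, the $\sqrt m$ rule is therefore unstable when $D<1/2$. When $D>1/2$, it takes polynomially more expected updates than necessary.

### 6.2. Preconditioned KL-CTD

PKL-CTD has a scaling that works in every environment. Adding a smoothed comparator to the Lyapunov argument of Kastner et al. (2025) gives the following bound.

**Proposition 6.3.** *For any $a>0$ and $m\ge2$, sampled PKL-CTD with $\alpha=a/(m-1)$ satisfies*
$$\frac1n\sum_{k<n}\sum_xd(x)\,\mathbb E\,\ell_2^2(p_k(x),\tilde p(x))\le\frac1{1-\sqrt\gamma}\Big(\frac{\log2n}{an}+\frac a2+\frac1{\sqrt n}\Big).$$

With $a=n^{-1/2}$, the averaged prediction reaches any fixed accuracy in a number of samples independent of $m$. Whenever $D<1$, this is a polynomial improvement over KL-CTD with stable steps, even if KL-CTD is given exact expectations.

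## 7. Conclusion

The Frostman dimension of the return determines both the stability limit of KL-CTD and the cost of learning within that limit. Sparse or predictable rewards have small dimension, and these are the problems on which preconditioning helps most.

Our results concern synchronous tabular learning without clipping. They are asymptotic in $m$, with constants that depend on the discount, so they do not contradict the experiment of Kastner et al. on small grids. We have not shown that the upper bound in Corollary 6.2 holds with sampled updates, or with one constant learning rate shared by several states. Its lower bound does not cover schedules that temporarily exceed the stability limit.

# APPENDICES

- Appendix A gives two lemmas used throughout.
- Appendices B–E prove the results of Sections 3–6.
- Appendix F discusses related work.

## A. Additional results

Along a trajectory, write $B^{(k)}=B_{R_0}\cdots B_{R_{k-1}}$, so that $(T^kp)(x)=\mathbb E_x[B^{(k)}p(X_k)]$. Put $\omega=\Delta/(1-\gamma)$.

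**Lemma A.1.** *For every reward sequence:*

1. *If $B^{(k)}_{ij}>0$, then $|z_i-G_k-\gamma^kz_j|\le(1-\gamma^k)\omega$.*
2. *Any two columns of $B^{(k)}$ are within total variation distance $m\gamma^k$.*
3. *$\operatorname{tr}B^{(k)}\le1+2/(1-\gamma)$ for $k\ge1$.*

*Proof.* The matrix $B_r$ describes the random map $z\mapsto\Delta\lfloor(r+\gamma z)/\Delta+U\rfloor$, with $U$ uniform on $[0,1)$. Summing the discounted rounding errors gives the first claim.

Run two copies with the same rounding variables. The maps preserve order and have conditional mean $r+\gamma z$, so the expected distance after $k$ steps is at most $\gamma^k$. The copies therefore differ with probability at most $\gamma^k/\Delta\le m\gamma^k$.

Finally, $B^{(k)}_{jj}>0$ forces $|z_j-G_k/(1-\gamma^k)|\le\omega$. At most $1+2/(1-\gamma)$ atoms satisfy this. ∎

Comparing with $\tilde p=T^k\tilde p$, the second claim gives
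$$T^k(a,a')\le\tilde p_a+m\gamma^k,\qquad(T^kp)_a\le\tilde p_a+m\gamma^k\tag{1}$$
for all state–atom pairs $a,a'$ and every collection $p$ of probability vectors.

On $\mathbb C^S$, set $\Lambda=\operatorname{diag}(\tilde p)$ and $K=\Lambda^{-1}T\Lambda$. Use the inner product and norms
$$\langle v,w\rangle=\sum_{x,i}d(x)\overline{v_i(x)}w_i(x),\qquad\|v\|^2=\langle v,v\rangle,\qquad\|v\|_\Lambda^2=\langle v,\Lambda v\rangle.$$
Let $\Pi v$ replace $v$ in each state by its $\tilde p(x)$-mean, and let $v^\circ=v-\Pi v$. We call $v$ *centred* if $\Pi v=0$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

The matrix $K$ is row-stochastic with stationary law $d(x)\tilde p_i(x)$, so it is nonexpansive in $\|\cdot\|_\Lambda$. It preserves centred vectors. Also,
$$Jv=\Lambda v^\circ,\qquad Mv=\Lambda(I-K)v^\circ.$$

**Lemma A.2.** *For all $v,w$,*
$$|\langle v,Mw\rangle|\le2\|v^\circ\|_\Lambda\|w^\circ\|_\Lambda,\qquad\|Mv\|^2\le2\lambda\operatorname{Re}\langle v,Mv\rangle,$$
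$$\operatorname{Re}\langle v,Mv\rangle\ge c\,\|v^\circ\|_\Lambda^2/\log^2m.$$

*Proof.* We have $\langle v,Mw\rangle=\langle v^\circ,\Lambda(I-K)w^\circ\rangle$, which gives the first inequality. Nonexpansiveness gives
$$\|(I-K)v^\circ\|_\Lambda^2\le2\operatorname{Re}\langle v,Mv\rangle,\tag{2}$$
and the second inequality follows from $\Lambda\le\lambda I$.

By Lemma A.1, $\|B^{(k)}y\|_1\le m\gamma^k\|y\|_1$ whenever $y$ sums to zero. Hence $K^k(I-\Pi)$ has norm at most $2m\gamma^k$ on $L^1(d\tilde p)$. Its $L^\infty$ norm is at most $2$. By Riesz–Thorin interpolation, its $L^2(d\tilde p)$ norm is at most $1/2$ for some $k\le C\log m$. Therefore
$$\|v^\circ\|_\Lambda\le2\|(I-K^k)v^\circ\|_\Lambda\le2k\|(I-K)v^\circ\|_\Lambda.$$
Combine this with (2). ∎

## B. Proofs of results from Section 3

### B.1. Proof of Proposition 3.1

We first show that no $\eta(x)$ charges a point. Otherwise, choose $(x,y)$ maximising $\eta(x)(\{y\})$. In the identity
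$$\eta(x)(\{y\})=\mathbb E_x\big[\eta(X_k)(\{(y-G_k)/\gamma^k\})\big],$$
the integrand must almost surely equal this positive maximum. Thus $|y-G_k|\le\gamma^k$ for every $k$, so $\eta(x)=\delta_y$, a contradiction. It follows that $Q(r)\to0$ as $r\downarrow0$.

Covering intervals gives $Q(tr)\le\lceil t\rceil Q(r)$. If $G\in[y,y+\gamma^{k+l}]$, then $|G_k-y|\le\gamma^k$. The latter event forces $G\in[y-\gamma^k,y+2\gamma^k]$, so it has probability at most $3Q(\gamma^k)$. Conditioning on the first $k$ transitions gives
$$Q(\gamma^{k+l})\le3Q(\gamma^k)Q(\gamma^l).$$
Apply Fekete's lemma to $\log(3Q(\gamma^k))$. The limit $D$ exists, and it is positive because $3Q(\gamma^k)<1$ for some $k$. Since $Q(r)\ge r/2$ for $r\le1$, we have $D\le1$.

Now let $k\to\infty$ in $\tilde p=T^k\tilde p$ and use Lemma A.1. Each of $\eta(x)$ and $\tilde p(x)$ gives a closed interval no more mass than the other gives its closed $\omega$-neighbourhood. Hence $\lambda\le Q(2\omega)\le CQ(1/m)$ and $Q(1/m)\le C\lambda$. ∎

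### B.2. Proof of Proposition 3.2

The upper bound follows from $Q(\gamma^k)\ge w_k$ and $D\le1$.

For equality we use Shmerkin's theorem. Consider finitely many maps $y\mapsto\beta y+t_j$ with probabilities $\nu_j$, such that distinct length-$n$ compositions have translations at least $\kappa^n$ apart for some $\kappa>0$. For $q>1$, their self-similar measure $\mu$ satisfies
$$\liminf_{l\to\infty}\frac{\log\sum_I\mu(I)^q}{(q-1)\log2^{-l}}=\min\Big\{1,\frac{\log\sum_j\nu_j^q}{(q-1)\log\beta}\Big\},$$
where $I$ ranges over dyadic intervals of length $2^{-l}$. Taking $q$ large shows that $\mu(I)\le|I|^{\sigma-o(1)}$ uniformly as $|I|\to0$, where $\sigma=\min\{1,\log(\max_j\nu_j)/\log\beta\}$.

Fix $k$. Apply this with $\beta=\gamma^k$, taking $\nu$ to be the law of the first $k$ rewards from a uniformly chosen state and $t_j$ their discounted sums. Then $\max_j\nu_j\le w_k$.

From any state, a sequence of $n$ reward blocks has probability at most $|\mathcal X|^n$ times its probability under $\nu^{\otimes n}$. Consequently
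$$Q(\gamma^{kn})\le|\mathcal X|^n\sup_{|I|=3\gamma^{kn}}\mu(I),$$
and so
$$D\ge\min\Big\{1,\frac{\log w_k}{k\log\gamma}\Big\}-\frac{\log|\mathcal X|}{k\log(1/\gamma)}.$$
Let $k\to\infty$.

For the last claim, a difference of discounted sums is a fixed multiple of $P(\gamma)$, where $P$ is a nonzero integer polynomial of degree below $k$ with coefficients of modulus below $q$. The rational root theorem gives $P(\gamma)\ne0$, and hence $|P(\gamma)|\ge q^{-k}$. ∎

## C. Proofs of results from Section 4

### C.1. Proof of Proposition 4.2

First consider $M_0=\Lambda(I-K)$. For complex $w$ with $|w-t|\le t/2$, put $W=w\Lambda(I+w\Lambda)^{-1}$. Then
$$I+wM_0=(I+w\Lambda)(I-WK).$$
Since $\operatorname{Re}w>0$, the entries of $W$ have modulus at most $\theta$, where $\theta^2=1-(1+4t^2\lambda^2)^{-1}$.

Lemma A.1 gives $\operatorname{tr}K^l\le\operatorname{tr}T^l\le C$. As $K$ is nonnegative, the analytic function
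$$F(w)=-\sum_{l\ge1}\frac{\operatorname{tr}(WK)^l}{l}$$
satisfies $|F(w)|\le C\sum_l\theta^l/l\le C\log(2+t\lambda)$.

This function is a logarithm of $\det(I+wM_0)/\det(I+w\Lambda)$. Differentiating,
$$t^kF^{(k)}(t)=(-1)^{k-1}(k-1)!\,\big[\operatorname{tr}f(M_0)^k-\operatorname{tr}f(\Lambda)^k\big].$$
Cauchy's estimate proves the proposition with $M_0$ in place of $M$.

Both $N=M$ and $N=M_0$ satisfy $\operatorname{Re}\langle v,Nv\rangle\ge0$. Thus $\|tNv\|\le\|(I+tN)v\|$, and $\|f(N)\|\le1$. Since $M-M_0=-M_0\Pi$, the resolvent identity shows that $f(M)-f(M_0)$ has rank at most $|\mathcal X|$. Telescoping the powers gives
$$|\operatorname{tr}f(M)^k-\operatorname{tr}f(M_0)^k|\le2k|\mathcal X|.\qquad∎$$

### C.2. Proof of Theorem 4.1

By Lemma A.2,
$$\|(I-\alpha M)v\|^2\le\|v\|^2-2\alpha(1-\alpha\lambda)\operatorname{Re}\langle v,Mv\rangle.$$
A nonzero vector that sums to zero in each state has $v^\circ\ne0$. Every $\alpha<1/\lambda$ is therefore stable.

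For the converse, fix $\varepsilon\in(0,1)$ and an integer $k\ge1$. Some $\eta(x)$ gives an interval of length $m^{\varepsilon-1}$ mass
$$m^{-D(1-\varepsilon)+o(1)}=\lambda m^{\varepsilon D+o(1)}.$$
Its $\omega$-neighbourhood has at least this mass under $\tilde p(x)$ and contains at most $Cm^\varepsilon$ atoms. Those lighter than $\lambda m^{-\varepsilon}$ contribute at most $C\lambda$, and no atom exceeds $\lambda$. So at least $m^{\varepsilon D-o(1)}$ atoms have mass at least $\lambda m^{-\varepsilon}$.

Take $t=m^\varepsilon/\lambda$ in Proposition 4.2. Since $D>0$, for large $m$ we obtain
$$|\operatorname{tr}f(M)^k|\ge2^{-k}m^{\varepsilon D-o(1)}-Ck2^k\log m\ge1.$$
Every eigenvalue $\mu$ of $M$ has nonnegative real part, so $|f(\mu)|\le t|\mu|$. Some eigenvalue therefore satisfies
$$|\mu|\ge\lambda m^{-\varepsilon}(m|\mathcal X|)^{-1/k}.$$
Its eigenvector lies in the range of $M$, and so sums to zero in each state. Hence $\alpha_m^*\le2/|\mu|\le m^{D+\varepsilon+1/k+o(1)}$. Both $\varepsilon$ and $k$ were arbitrary. ∎

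## D. Proofs of results from Section 5

### D.1. Proof of Theorem 5.1

To control the softmax nonlinearity, we need estimates on the linearisation in the supremum norm.

**Lemma D.1.** *Suppose $\alpha\lambda\le1/2$, and let $A=I-\alpha M$. For $0\le k\le n$,*
$$\|A^k\|_\infty\le CL^4,\qquad\|\alpha A^kM\|_\infty\le\frac{CL^7}{k+1},\qquad\|\alpha A^kJ\|_\infty\le\frac{CL^8}{k+1}.$$

*Proof.* Let $|\zeta|=1+1/n$ and $s=(\zeta-1)/\alpha$. Since $\lambda\ge1/m$, we have $\alpha\le m$ and $|s|\ge1/(mn)$. Also $\|A\|\le1$, so $\zeta-A=\alpha(s+M)$ is invertible. Steps 1–3 show that
$$(s+M)v=sg,\quad\|g\|_\infty\le1\quad\Longrightarrow\quad\|v\|_\infty\le CL^3.\tag{3}$$

*Step 1: an energy estimate.* Let $\|w\|=1$ and $\mu=\langle w,Mw\rangle$. Lemma A.2 gives $|\mu|^2\le2\lambda\operatorname{Re}\mu$, so $|1-\alpha\mu|\le1-\alpha\operatorname{Re}\mu/2$. Thus
$$|s+\mu|=\alpha^{-1}|\zeta-(1-\alpha\mu)|\ge\tfrac12\operatorname{Re}\mu\ge cL^{-2}\|w^\circ\|_\Lambda^2.$$
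Moreover, $|s|\le|s+\mu|+2\|w^\circ\|_\Lambda^2$. By homogeneity, every $w$ satisfies
$$\mathcal E(w):=|s|\,\|w\|^2+\|w^\circ\|_\Lambda^2\le CL^2|\langle w,(s+M)w\rangle|.\tag{4}$$

*Step 2: the statewise means.* Put $\Phi(q)=\sum_i\min\{q_i,|s|\}$, $N_x=\Phi(\tilde p(x))$ and $N=\sum_xd(x)N_x\le1$.

Assign each column of $B_r$ to a row in which it has an entry of at least $1/2$. Each row receives at most $2b$ columns, so $\Phi(B_rq)\ge\Phi(q)/(4b)$. Concavity of $\Phi$ gives $N_x\ge\mathbb E_xN_{X_1}/(4b)$. By irreducibility, $N\le CN_x$ for every $x$.

Split $g=g'+g''$, where $g'$ is the restriction of $g$ to $\{a:\tilde p_a\ge|s|\}$. Then $|s|\,\|g'\|^2+\|g''\|_\Lambda^2\le N$. The vector $w=v-g''$ solves $(s+M)w=sg'-Mg''$. By (4), Lemma A.2 and Cauchy–Schwarz,
$$\mathcal E(w)\le CL^2\sqrt{\mathcal E(w)N},\qquad\text{so}\qquad\mathcal E(w)\le CL^4N.$$
Since $\Pi w=w-w^\circ$, we have $d(x)N_x|\Pi w(x)|^2\le2\mathcal E(w)$. Therefore
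$$\|\Pi v\|_\infty+\|v^\circ\|_\Lambda\le CL^2.\tag{5}$$

*Step 3: the centred part.* With $y=v^\circ$ and $W=\Lambda(s+\Lambda)^{-1}$,
$$y=WKy+(I-W)(g-\Pi v).$$
As $|1+\alpha s|\ge1$, we have $2\operatorname{Re}s\ge-\alpha|s|^2$. Hence $|\tilde p_a+s|\ge\tilde p_a$, that is, $|W_a|\le1$. Coordinatewise, this gives
$$|y|\le|W|K|y|+CL^2.\tag{6}$$

Let $a$ maximise $|y_a|$. If $\tilde p_a\le|s|/3$, then $|W_a|\le1/2$, and (6) gives $\|y\|_\infty\le CL^2$.

Otherwise, choose $l\le CL$ with $m\gamma^l\le1/(3mn)\le\tilde p_a$. By (1), $K^l(a,a')\le2\tilde p_{a'}$. Iterating (6) and using (5),
$$|y_a|\le2\sum_{a'}\tilde p_{a'}|y_{a'}|+ClL^2\le CL^3.$$
This proves (3).

*Step 4: powers.* By (3), on the circle $|\zeta|=1+1/n$,
$$\|(\zeta-A)^{-1}\|_\infty\le\frac{CL^3}{|\zeta-1|},\qquad\|(I-A)(\zeta-A)^{-1}\|_\infty\le CL^3.$$
On this circle $|\zeta|^{k+1}\le C$ and $\oint|d\zeta|/|\zeta-1|\le CL$. The first two bounds of the lemma now follow from
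$$A^k=\frac1{2\pi i}\oint\zeta^k(\zeta-A)^{-1}d\zeta=\frac1{2\pi i(k+1)}\oint\zeta^{k+1}(\zeta-A)^{-2}d\zeta.$$

For the third bound, take $l$ as in Step 3. Every centred $y$ satisfies
$$\Lambda y=M\sum_{j<l}K^jy+T^l\Lambda y.$$
By Lemma A.1, $\|T^l\Lambda y\|_\infty\le\|y\|_\infty/(mn)$. Apply $\alpha A^k$, and use the first two bounds together with $\alpha\le m$. ∎

*Proof of Theorem 5.1.* For $\|v\|_\infty\le1$, Taylor expansion gives
$$\operatorname{softmax}(\log\tilde p+v)=\tilde p+\Lambda(v^\circ+\chi(v)),$$
where $\chi(v)$ is centred and $\|\chi(v)\|_\infty\le C\|v\|_\infty^2$. The left side is at most $e^2\tilde p$.

Put $\xi_l=(\hat T_l-T)p_l$, and replace it by zero from the first time that $\|v_l\|_\infty>1$. Up to and including that time,
$$v_k=A^kv_0-\sum_{l<k}\alpha A^{k-1-l}M\chi(v_l)+\sum_{l<k}\alpha A^{k-1-l}\xi_l.\tag{7}$$

Fix $k$ and one coordinate of the last sum. Its terms are martingale differences $\alpha g_l^\top\xi_l$, where $g_l^\top$ is a row of $A^{k-1-l}$. Since $\|\xi_l\|_\infty\le C\lambda$, they are bounded by $R=CL^4\alpha\lambda$.

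Write $\mathbb E_l$ for expectation given the past. The vector $\xi_l$ sums to zero in each state, and $\mathbb E_l|\xi_l|\le2e^2\tilde p$ coordinatewise. Hence, using the symmetry of $J$,
$$\mathbb E_l|\alpha g_l^\top\xi_l|=\alpha\,\mathbb E_l|(g_l^\circ)^\top\xi_l|\le C\alpha\|Jg_l\|_1\le\frac{CL^8}{k-l}.$$
The conditional variances therefore sum to at most $\sigma^2=CL^{13}\alpha\lambda$.

Freedman's (1975) inequality bounds the probability that the sum exceeds $t$ in modulus by $2\exp\{-t^2/(2\sigma^2+2Rt/3)\}$. Take $t=CL^7\sqrt{\alpha\lambda}$ and a union bound over coordinates and $k\le n$. With probability at least $1-1/(mn)$, (7) then gives
$$\|v_k\|_\infty\le C_1L^7\delta+C_2L^8\max_{l<k}\|v_l\|_\infty^2.$$
If $\delta\le cL^{-15}$ with $c$ small, induction gives $\|v_k\|_\infty\le2C_1L^7\delta<1$ for all $k\le n$. ∎

### D.2. Proof of Theorem 5.2

Write $\xi=\hat T\tilde p-\tilde p$ and $\xi^*=\max_a\xi_a\in[0,b\lambda]$. In each state, $p_1$ is proportional to $\tilde p\,e^{\alpha\xi}$.

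**General rewards.** Fix $k$ with $Q(4\gamma^k)\le1/2$. Let $(x,i)$ be a heaviest atom, and let $Y=(\hat T_1\cdots\hat T_k\tilde p)_i(x)$. This variable has mean $\lambda$ and the law of $(B^{(k)}\tilde p(X_k))_i$. By Lemma A.1, the latter vanishes unless $|G-z_i|\le\gamma^k+\omega$.

For large $m$, it follows that $\mathbb P(Y=0)\ge1/2$, so $\mathbb E(Y-\lambda)_+\ge\lambda/2$. The identity
$$\hat T_1\cdots\hat T_k\tilde p-\tilde p=\sum_{l\le k}\hat T_1\cdots\hat T_{l-1}(\hat T_l\tilde p-\tilde p)$$
now gives $\lambda/2\le kb^k\,\mathbb E\xi^*$. Hence $\mathbb P(\xi^*\ge2\kappa\lambda)\ge2\kappa$ for a constant $\kappa>0$.

Atoms with $\tilde p_a<m^{-3}$ receive total expected target mass at most $|\mathcal X|m^{-2}=o(\lambda)$. By Markov's inequality, with probability at least $\kappa$ some atom has both $\tilde p_a\ge m^{-3}$ and $\xi_a\ge2\kappa\lambda$.

In that atom's state, let $U=\{j:\xi_j\ge\kappa\lambda\}$. Then $p_1(U^c)\le m^3e^{-\kappa\alpha\lambda}=o(1)$. On $U$, the target is at least $(1+\kappa)\tilde p$, so $\tilde p(U)\le1/(1+\kappa)$. This proves the first claim.

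**Finitely many rewards.** Choose $x$ for which the support of $\eta(x)$ has the largest diameter $\beta>0$, and let $y_-<y_+$ be the extreme points of this support. For each possible transition $(r,x')$ from $x$, the target lies within $O(\Delta)$ of $r+\gamma\operatorname{supp}\eta(x')$, a set of diameter at most $\gamma\beta$. One of these sets contains $y_+$, and so lies at distance at least $(1-\gamma)\beta$ from $y_-$.

Fix a positive-probability path from $x$ with $y_-\in[G_k,G_k+\gamma^k]$ and $\gamma^k\le(1-\gamma)\beta/2$. Extend it by fewer than $|\mathcal X|$ steps to the state of the heaviest atom. Each $B_r$ sends at least half of an atom's mass to a single atom. Propagating the heaviest atom back along the path therefore gives an $i$ with
$$\tilde p_i(x)\ge c\lambda,\qquad|z_i-y_-|\le\gamma^k+O(\Delta).$$

The target associated with $y_+$ misses this atom, so $\xi_i(x)\le-c\lambda$ with probability at least $c$. Since $\mathbb E\xi_i(x)=0$, some transition gives $\xi_i(x)\ge c\lambda$. It has probability at least $c$, because there are finitely many transitions.

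After that transition, $p_1(x)$ has mass at most $Cme^{-c\alpha\lambda}=o(1)$ outside the support of the target. This support misses the $(1-\gamma)\beta/3$-neighbourhood of either $y_-$ or $y_+$. Hence $\ell_2(p_1(x),\eta(x))\ge c$. Since $\ell_2(\tilde p(x),\eta(x))\to0$, the claim follows. ∎

## E. Proofs of results from Section 6

### E.1. Proof of Theorem 6.1

**(i)** The logits sum to zero in each state, so Jensen's inequality gives $p_k\le e^{\phi_k}/m$. While $\|\phi_k\|_\infty\le1$, an update therefore moves each logit by at most $eb\alpha/m$. If $eb\alpha n/m\le1$, induction gives $\|\phi_n\|_\infty\le eb\alpha n/m$, which implies the claim. Otherwise the claim is trivial.

**(ii)** We first show that
$$\|T^lu\|_\infty\le C\lambda\qquad\text{for all }l\ge0.\tag{8}$$
Put $t=\max\{\gamma^l,1/m\}$. By Lemma A.1, row $i$ of $B^{(l)}$ has at most $C/t$ nonzero entries, and it vanishes unless $|G-z_i|\le Ct$. Thus
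$$(T^lu)_i(x)\le\frac{C\,Q(Ct)}{mt}\le CQ(1/m)\le C\lambda.$$

Write $r_k=Tp_k-p_k$. We construct the step sizes together with decreasing positive numbers $\vartheta_k$, starting at $\vartheta_0=1/m$, so that
$$r_k\ge-\vartheta_k\quad\text{coordinatewise}.\tag{9}$$
This holds at $k=0$.

Suppose it holds at step $k$. Then $p_k\le Tp_k+u$. Iterate this $l\le C\log m$ times, where $m\gamma^l\le1/m$. By (1) and (8),
$$p_k\le T^lp_k+\sum_{j<l}T^ju\le C\lambda\log m.$$
Set $g=r_k+\vartheta_k\ge0$. The hypothesis on $\alpha$ now ensures that $\alpha g\le1$ and $2\alpha p_k\le1$.

Each function $\Psi_x(t)=\sum_ip_{k,i}(x)e^{tg_i(x)}$ increases strictly from $\Psi_x(0)=1$, because $\sum_ig_i(x)=m\vartheta_k>0$. Define
$$\psi=\min_x\Psi_x(\alpha),\qquad\alpha_k(x)=\Psi_x^{-1}(\psi),\qquad\vartheta_{k+1}=\vartheta_k/\psi.$$
Then $0<\alpha_k(x)\le\alpha$, with equality in some state, and $p_{k+1}=p_ke^{\alpha_kg}/\psi$. Using $e^t-1\le2t$ on $[0,1]$,
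$$\psi\,r_{k+1}\ge Tp_k-p_ke^{\alpha_kg}\ge r_k-2\alpha p_kg\ge r_k-g=-\vartheta_k.$$
This proves (9) at step $k+1$.

It remains to bound $\vartheta_n$. With $s(x)=\sum_{k<n}\alpha_k(x)\vartheta_k$, the construction gives
$$p_n(x)/\vartheta_n=\exp(\phi_n(x)+s(x)).$$
Summing over atoms and applying Jensen's inequality yields $m\vartheta_n\le e^{-s(x)}$ for every $x$.

Some state takes the full step at least $n/|\mathcal X|$ times, and for it $s(x)\ge y:=\tau m\vartheta_n$. Hence $e^y-1\le ye^y\le\tau$, that is,
$$m\vartheta_n\le\log(1+\tau)/\tau.$$
Since $r_n(x)$ sums to zero, (9) bounds its partial sums in modulus by $m\vartheta_n$. Thus $\ell_2((Tp_n)(x),p_n(x))\le m\vartheta_n$, and contractivity of $T$ finishes the proof. ∎

### E.2. Proof of Corollary 6.2

The uniform prediction has mean $1/2$. By Theorem 6.1(i), reaching accuracy $\varepsilon$ takes at least a constant multiple of $m/\alpha_m^*$ updates, and the same applies to averages of iterates. For the upper bound, use (ii) with $\alpha=c/(\lambda\log m)\le\alpha_m^*$ and $\tau$ a large constant. Both counts are $m^{1-D+o(1)}$. ∎

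### E.3. Proof of Proposition 6.3

If $m\le n$, let $q=\tilde p$. Otherwise, divide the grid into $n$ consecutive blocks of sizes $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$, and obtain $q(x)$ by averaging $\tilde p(x)$ within blocks. In both cases $q_i(x)\le2n/m$, and mass moves a distance of at most $1/n$. Therefore
$$\mathrm{KL}(q(x)\|u)\le\log2n,\qquad\ell_2^2(q(x),\tilde p(x))\le1/n.$$

The vector $g_k=\Delta\mathbf C^\top\mathbf C(\hat T_kp_k-p_k)$ has entries in $[-1,1]$. In each state, Hoeffding's lemma gives
$$\mathrm{KL}(q\|p_{k+1})-\mathrm{KL}(q\|p_k)=\log(p_k^\top e^{ag_k})-aq^\top g_k\le a(p_k-q)^\top g_k+a^2/2.$$

Average over $d$, take conditional expectations, and write $p_k-q=(p_k-\tilde p)+(\tilde p-q)$. By weighted contractivity, the first part contributes at most
$$-a(1-\sqrt\gamma)\sum_xd(x)\ell_2^2(p_k(x),\tilde p(x)).$$
By Cauchy–Schwarz, the second contributes at most $a/\sqrt n$. Summing over $k<n$ proves the result. ∎

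## F. Related work

The closest work is Kastner et al. (2025), from which we take the matrix form of KL-CTD, the preconditioner and the problem of transferring learning rates across grids. We know of no earlier sharp scaling law in $m$ for the learning rate of KL-CTD. Kaya and Hashemi (2026) give sharp finite-iteration bounds for the Cramér version of the algorithm. Peng et al. (2025) use preconditioning to remove dependence on the grid under a linear parametrisation. Neither setting involves a softmax.

For cross-entropy with fixed targets, the local stability limit comes from the top eigenvalue of a symmetric Hessian. Benhaim et al. (2026) use this limit to derive vocabulary scaling laws for Zipfian data, and Tsiolis et al. (2026) study sequential learning of imbalanced classes. In our setting, the target moves with the prediction, the Jacobian is not symmetric, and the class probabilities are generated by the Bellman equation.

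Fractal return distributions are known; see the examples in Bellemare et al. (2023). The submultiplicativity argument in Proposition 3.1 is standard in dimension theory (Peres and Solomyak, 2000), and Proposition 3.2 is a reduction to Shmerkin's theorem.

Several proof techniques also have antecedents:

- Lemma A.2 uses the link between mixing time and singular-value gaps studied by Chatterjee (2023).
- The determinant expansion in Proposition 4.2 is in the tradition of Ruelle (1976).
- The passage from resolvents to powers in Lemma D.1 comes from the theory of Ritt operators (Nagy and Zemánek, 1999).
- Inequality (9) is modelled on the one-sided estimates of Aronson and Bénilan (1979) and Bénilan and Crandall (1981).
- Proposition 6.3 follows the usual analysis of stochastic mirror descent (Nemirovski et al., 2009).
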